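# On the Smallest Efficient Population Size of the Simple Genetic Algorithm on OneMax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oliveto and Witt proved that the Simple Genetic Algorithm (SGA) with mutation rate $1/n$ needs exponential time on OneMax for population sizes $\mu\le n^{1/8-\varepsilon}$, later improved to $n^{1/4-\varepsilon}$. They also proved that without mutation it fails for $\mu\le n^{1/6-\varepsilon}$. We determine how large the population must be before any mutation rate works. For $\mu\le(1/2-\varepsilon)n\ln n$, every mutation rate in $[0,1/2]$ leads to runtime $\exp(n^{\Omega(1)})$. The constant $1/2$ is optimal: for polynomial $\mu\ge\frac12n\ln n+3n$, a suitable rate gives polynomial runtime. Without mutation there is a second, strictly larger sharp threshold $\kappa n\ln n$, where $\kappa\in(0.76,0.84)$ is given by a variational problem. Below it the optimum is never found, and above it polynomial populations need only $O(n\log n)$ generations. All these statements hold with probability $1-o(1)$.

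**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Simple Genetic Algorithm, Population Size, Genetic Drift, Sharp Threshold

## 1. INTRODUCTION

Fitness-proportional selection on OneMax is well understood in the absence of crossover. With mutation rate $1/n$ it needs exponential time [14], whatever the population size [6]. With a rate of order $n^{-2}$ and a large enough population it becomes efficient [5, 4], and $O(n^3\log^2n)$ expected evaluations suffice [7].

Much less is known when every offspring is produced by crossover, as in the Simple Genetic Algorithm (**SGA**) of Figure 1. Oliveto and Witt [15] proved an exponential lower bound for rate $1/n$ and $\mu\le n^{1/8-\varepsilon}$. They later reached $\mu\le n^{1/4-\varepsilon}$ for selection with replacement [16]. For the mutation-free variant, the **PR-SGA**, they proved infinite runtime with overwhelming probability if $\mu\le n^{1/6-\varepsilon}$ [15]. We know of no published lower bounds for larger populations.

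> **Algorithm (SGA with mutation rate $p$)**
>
> Draw $P_0$ as $\mu\ge2$ independent uniform strings from $\{0,1\}^n$. Given $P_t$, form $P_{t+1}$ from $\mu$ independent offspring, each made as follows.
>
> 1. Draw two parents from $P_t$ without replacement, proportionally to fitness. (Any rule may be used if fewer than two individuals have positive fitness.)
> 2. Copy each bit from one of the two parents, chosen independently and uniformly.
> 3. Flip each bit independently with probability $p$.

**Figure 1: The SGA. The case $p=0$ is the PR-SGA.**

This paper finds the population size at which such negative results stop holding for all mutation rates, and the size at which they stop holding for the PR-SGA. For polynomial $\mu$ we prove the following on OneMax, each with probability $1-o(1)$.

- If $\mu\le\frac12n\ln n-500n\ln\ln n$, then every rate $p\in[0,1/2]$ needs superpolynomial time. If $\mu\le(1/2-\varepsilon)n\ln n$ for a constant $\varepsilon>0$, the time is at least $\exp(n^{\varepsilon/250})$ (Theorem 1).
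- If $\mu\ge\frac12n\ln n+3n$, then some rate gives polynomial time (Theorem 2).
- For constant $\varepsilon>0$, the PR-SGA never finds the optimum if $\mu\le(\kappa-\varepsilon)n\ln n$, and finds it in $O(n\log n)$ generations if $\mu\ge(\kappa+\varepsilon)n\ln n$. Here $0.76<\kappa\le5/6$ (Theorem 3).

In particular, the range of the exponential lower bound for $p=1/n$ grows to $(1/2-\varepsilon)n\ln n$. Theorem 1 is tight as a statement about all rates. We do not claim tightness for the single rate $1/n$.

As in [15], we work with the best and worst fitness values $h$ and $\ell$ and the *bandwidth* $h-\ell$. There the bandwidth is bounded through the number of non-converged positions, which in our range can be $n$. We bound it directly, using the averaging effect of crossover. We then reweight the individuals so that the influence of the other positions on a given bit cancels to sufficient precision. Each weighted bit frequency has almost the drift and variance of a one-bit process, and exponential potentials of these frequencies yield both thresholds.

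Several ideas come from elsewhere. The exponential potential is the scale function behind Kimura's fixation formula [11], and the factor $e^{-2\mu/n}$ is what the one-locus theory of selection, mutation and drift predicts [2]. Gambler's-ruin models of population sizing [10] argue similarly, assuming independent positions. Our weights approximate reproductive values [1], and their leading coefficient 2 goes back to Robertson [17]. Using them as a correction is an instance of the perturbed test function method [12]. The mean trajectory in Section 4 was predicted in [13], and $1/\kappa$ is a Freidlin–Wentzell action [8]. Asymptotic independence of loci is proved in [3] for a diffusion model on bounded time intervals. Here we need the discrete algorithm, superpolynomially long runs, and the worst of $n$ positions.

Section 2 analyses bit frequencies and bandwidth. Section 3 proves the threshold for the SGA, and Section 4 the threshold for the PR-SGA.

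## 2. ANALYSIS OF FREQUENCIES AND BANDWIDTH

Throughout, $n$ is large and $\mu\le n^{O(1)}$. Put
$$\beta=n^{-2/5},\qquad\eta=n^{-1/25},\qquad\theta_0=n^{-1/20}.$$
All lemmas assume $p\le\beta^2$. Larger rates are treated directly in Theorem 1. Implied constants never depend on $p$.

We fix a parameter $r$ with $\ln^2n\le r\le n^{1/500}$. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is $e^{-\Omega(r^2)}$. It remains negligible after multiplication by a polynomial or by $e^r$.

Averages over the current population are written $\langle\cdot\rangle$. Let $|x|=\mathrm{OneMax}(x)$, $F=\langle|x|\rangle$ and $\pi_i=\langle x_i\rangle$. A prime refers to the next generation, and one-step expectations are conditional on the current population.

**Definition 1.** A population is *regular* if $F\ge n/4$ and $h-\ell\le\beta n$.

### 2.1 Weighted frequencies

Let $y(x)=\ln\max\{|x|,n/8\}$ and $d(x)=\sum_j(x_j-\pi_j)^2$. Define
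$$R=2(y-\langle y\rangle)+\frac73(y-\langle y\rangle)^2+\frac23\cdot\frac{d}{\max\{F,n/4\}^2},\qquad\omega=1+R-\langle R\rangle,$$
$$q_i=\langle\omega x_i\rangle=\pi_i+\langle(x_i-\pi_i)R\rangle .$$
Write $v(x)=x(1-x)$ for real $x$, and put $v_i=v(q_i)$ and $\Delta_i=q_i'-q_i$.

We always have $\langle\omega\rangle=1$ and $\omega=O(1)$. If $h-\ell=O(\beta n)$, then $\omega=1+O(\beta)$. In that case $q_i$ and $1-q_i$ agree with $\pi_i$ and $1-\pi_i$ up to factors $1+O(\beta)$.

A step from a regular population is *good* if all offspring have fitness within $2\beta n$ of $F$, and each $\pi_i'$ is within $r/\sqrt\mu$ of its expectation. By Hoeffding's inequality, bad steps have negligible probability. In a good step,
$$q_i'\in[0,1]\quad\text{and}\quad\Delta_i=O(\beta+r/\sqrt\mu).$$
Likewise, except with negligible probability, $P_0$ is regular, has $F=n/2+O(\beta n)$, and has $q_i=1/2+O(\beta+r/\sqrt\mu)$ for all $i$. We assume this of $P_0$ in Sections 3 and 4.

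**Lemma 1.** *For a regular population and every $i$,*
$$E\Delta_i=\frac{v_i}F+p(1-2q_i)+O\big((\beta^3+\beta/\mu)v_i+\beta p\big)+\mathrm{negl}.\tag{1}$$
*Moreover, $\Delta_i=(\pi_i'-E\pi_i')+\rho_i$, where*
$$E\rho_i^2=O\big(\beta^2(v_i+p)/\mu+v_i/n^2+p^2\big)+\mathrm{negl}.\tag{2}$$

*Proof.* We drop the index of $\pi_i,q_i,v_i$ and write $\approx$ for equality up to the error terms in (1). Note that $\beta/n\le\beta^3$. Put
$$\xi(x)=x_i-\pi,\quad u(x)=|x|/F-1,\quad A=\langle\xi u\rangle,\quad B=\langle\xi u^2\rangle,\quad G=\langle\xi d\rangle/F^2 .$$
On the population $u=O(\beta)$, and $\langle|\xi|\rangle=O(v)$. For every string we have $y=\ln F+u-u^2/2+O(|u|^3)$. Hence
$$q\approx\pi+2A+\tfrac43B+\tfrac23G.\tag{3}$$

*One offspring.* Let $X$ be an offspring of parents $x,\tilde x$. The first parent is individual $k$ with probability $w_k=(1+u_k)/\mu$. The second is individual $l$ with probability $w_l\sum_{k\ne l}w_k/(1-w_k)$. The last sum varies with $l$ by $O(\beta/\mu)$ and has $w$-average 1, so it equals $1+O(\beta/\mu)$. Therefore
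$$EX_i\approx\pi+A+p(1-2q).\tag{4}$$

Given the parents, $X_j=M_j+N_j$, where $M_j=p+(1-2p)(x_j+\tilde x_j)/2$ and the $N_j$ are independent and centered. The variance of $N_j$ is $1/4$ if $x_j\ne\tilde x_j$, and $p(1-p)$ otherwise. With $N=\sum_jN_j$,
$$u(X)=\bar u+\frac NF,\qquad\bar u=p\Big(\frac nF-2\Big)+(1-2p)\frac{u(x)+u(\tilde x)}2 .$$
In particular $E|u(X)|^k=O(\beta^k)$ for fixed $k$, even conditionally on the parents and on $X_i$.

We need $\mathrm{Cov}(X_i,Z(X))$ for $Z\in\{u,u^2,d/F^2\}$. Given the parents, the expectation of $|\xi(X)Z(X)|$ is $O(\beta)(|\xi(x)|+|\xi(\tilde x)|+p)$. The probability of a pair of parents differs from $w_kw_l$ by $O(\mu^{-3})$ if $k\ne l$, and by $O(\mu^{-2})$ if $k=l$. So making the parents independent with law $w$ changes both $E[\xi Z]$ and $E\xi\cdot EZ$ by $O(\beta(v+p)/\mu)$. We may thus assume independence.

Then $EN_i^2=v/2+O(\beta v+p)$ and $\mathrm{Cov}_w(\xi,u)\approx A+B$. This gives
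$$\mathrm{Cov}(X_i,u(X))\approx\frac{A+B}2+\frac v{2F}.\tag{5}$$
Since $d$ is affine on $\{0,1\}^n$ with coefficients in $[-1,1]$, the same calculation gives
$$\mathrm{Cov}(X_i,d(X))/F^2\approx G/2.\tag{6}$$
Finally,
$$\mathrm{Cov}(X_i,u(X)^2)=\mathrm{Cov}(M_i,\bar u^2)+\frac{\mathrm{Cov}(M_i,N^2)}{F^2}+\frac{2E[\bar uN_i^2]}F+\frac{EN_i^3}{F^2}.$$
The last two terms are $\approx0$. The first is $\approx\frac14\mathrm{Cov}_w(\xi,u^2)+\frac12\mathrm{Cov}_w(\xi,u)E_wu\approx B/4$, because $E_wu=O(\beta^2)$. For the second, $E[N^2\mid x,\tilde x]$ is a quarter of the parents' Hamming distance, plus $O(np)$. Averaged over $\tilde x$, this distance is $d(x)+\langle d\rangle+O(\beta n)$. Hence
$$\mathrm{Cov}(X_i,u(X)^2)\approx(B+G)/4.\tag{7}$$

*The next population.* In $q'$ we may replace $\max\{F',n/4\}$ by $F$, at an expected cost of $O(\beta(v+p)/n)+\mathrm{negl}$. Then $q'-\pi'$ is a combination of central moments of orders two and three of $\mu$ independent samples. Their expectations are the true central moments multiplied by $1-1/\mu$ and $(1-1/\mu)(1-2/\mu)$, respectively. Each of the three resulting terms is $O(\beta(v+p))$, so these factors can be dropped.

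Now use the expansion of $y$, together with $Ey(X)=\ln F+O(\beta^2)$ and $\sum_j(X_j-EX_j)^2=d(X)+O(\beta n)$. We obtain
$$Eq'\approx EX_i+2\,\mathrm{Cov}(X_i,u(X))+\tfrac43\mathrm{Cov}(X_i,u(X)^2)+\tfrac23\mathrm{Cov}(X_i,d(X))/F^2 .$$
By (4)–(7) this is $\approx\pi+2A+\frac43B+\frac23G+v/F+p(1-2q)$. Comparing with (3) proves (1).

*Fluctuations.* Let $c$ be the current majority value of bit $i$, so that $\Pr(X_i\ne c)=O(v+p)$. We have $q'-\pi'=\langle(\omega-1)(x_i-c)\rangle'$. Replace one offspring $X$ by an independent copy $X^*$. Except with negligible probability, all weights are $1+O(\beta)$ and those of the other offspring change by $O(\beta/\mu)$. So $q'-\pi'$ changes by
$$O(\beta/\mu)\big(|X_i-c|+|X_i^*-c|+\langle|x_i-c|\rangle'\big).$$
The Efron–Stein inequality bounds the variance by the sum, over the $\mu$ offspring, of the expected squared changes. Thus $\mathrm{Var}(q'-\pi')=O(\beta^2(v+p)/\mu)+\mathrm{negl}$. Adding $(E\Delta_i)^2$ gives (2). □

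**Lemma 2.** *For a regular population and $|\theta|=O(\min\{\ln n,\theta_0\sqrt\mu\})$,*
$$Ee^{\theta\Delta_i}=1+\theta\Big(\frac1F+\frac\theta{2\mu}\Big)v_i+\theta p(1-2q_i)+O(\eta|\theta|)\Big(\Big(\frac1n+\frac{|\theta|+\theta_0}\mu\Big)v_i+p\Big)+\mathrm{negl}.$$

*Proof.* Bad steps contribute negligibly, since $e^{\theta\Delta_i}\le n^{O(1)}$. In a good step $\theta\Delta_i=O(\eta)$, so
$$e^{\theta\Delta_i}=1+\theta\Delta_i+(1+O(\eta))\theta^2\Delta_i^2/2 .$$
As $\mu\pi_i'$ is binomial, $\mathrm{Var}\,\pi_i'=(v_i+O(\beta v_i+p))/\mu$. Also $E\Delta_i^2=(1+O(\eta))\mathrm{Var}\,\pi_i'+O(E\rho_i^2/\eta)$. Insert (1) and (2), and use $\beta^3\le\eta/n$, $\beta\le\eta\theta_0$, $|\theta|/\mu=O(\eta)$ and $|\theta|(1/n+p)\le\eta^2$. □

### 2.2 Bandwidth of linear functions

For $c\in\mathbb R^n$, let $\mathrm{bw}_t(c)$ be the maximum of $c\cdot(x-\tilde x)$ over $x,\tilde x\in P_t$. Crossover keeps this quantity small, even if $c$ depends on the run, as long as $c$ changes slowly.

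**Lemma 3.** *Let $c_{-1}$ be a fixed vector and let $c_t$ be determined by $P_0,\dots,P_t$. Let $\mathcal E_t$ be the event that $P_0,\dots,P_{t-1}$ are regular, and that $\|c_{j-1}\|_2\le1/2$ and $\|c_j-c_{j-1}\|_1\le1/100$ for $0\le j\le t$. Then, for all $k>0$,*
$$\Pr(\mathcal E_t\text{ and }\mathrm{bw}_t(c_t)\ge k)\le4\mu^2e^{-k}.$$

*Proof.* Let $\Psi_t$ be the average of $\cosh(c_t\cdot(x-\tilde x))$ over all $\mu^2$ ordered pairs from $P_t$. Suppose that $P_t$ is regular and that $c=c_t$ has $\|c\|_2\le1/2$. Each ordered pair of distinct individuals is selected with probability at most $1.01^2/(\mu(\mu-1))$.

Put $g(x)=e^{(1-2p)c\cdot x/2}$. The average of $g(x)g(\tilde x)$ over distinct pairs is at most $\langle g\rangle^2$, and likewise for $1/g$. For independent offspring $X,X^*$, Hoeffding's lemma therefore gives
$$E\cosh(c\cdot(X-X^*))=Ee^{c\cdot X}\,Ee^{-c\cdot X}\le e^{1/16}\,1.01^4\big(\langle g\rangle\langle1/g\rangle\big)^2 .$$
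The product $\langle g\rangle\langle1/g\rangle$ is at most the average of $\cosh(c\cdot(x-\tilde x)/2)$. By Jensen's inequality and $\cosh^2(z/2)=(1+\cosh z)/2$, its square is at most $(1+\Psi_t)/2$.

On $\mathcal E_{t+1}$, passing from $c_t$ to $c_{t+1}$ costs a factor of at most $e^{0.01}$. Diagonal pairs contribute 1. Hence
$$E[\Psi_{t+1};\mathcal E_{t+1}]\le0.56\,(1+E[\Psi_t;\mathcal E_t]).$$
Hoeffding's lemma also gives $E[\Psi_0;\mathcal E_0]\le2$. So the bound 2 holds for all $t$, and Markov's inequality finishes the proof. □

## 3. ANALYSIS OF THE SGA

Let either $z_i=q_i$ for all $i$, or $z_i=1-q_i$ for all $i$. For $\theta\ge\theta_0$ in the range of Lemma 2, put
$$a_i=e^{\theta z_i},\qquad\Phi=\sum_ia_i,\qquad S=\sum_ia_iv_i .$$
Lemma 2 gives
$$E\Phi'-\Phi=\theta\Big(\frac\theta{2\mu}\pm\frac1F\Big)S+\theta p\sum_ia_i(1-2z_i)+O(\eta\theta)\Big(\Big(\frac1n+\frac\theta\mu\Big)S+p\Phi\Big)+\mathrm{negl},\tag{8}$$
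with the plus sign for $z_i=q_i$ and the minus sign for $z_i=1-q_i$. For $z_i\in[0,1]$ we also have
$$\theta\sum_iz_i\ \le\ \Phi-n\ \le\ \theta\sum_ia_iz_i.\tag{9}$$

### 3.1 A barrier for the potential

The drift in (8) can be arbitrarily small. We therefore compare it with the second moment of a step, in the manner of Hajek's drift analysis [9].

**Lemma 4.** *Let $m=\min\{\theta,1\}$ and $b\ge n$. Assume one of the following:*

- *(I) $\theta=\theta_0$;*
- *(II) $\mu\ge\sqrt n$, $1\le\theta=O(\ln n)$ and $b\ge r^{20}e^\theta$.*

*Suppose that every regular population with $(1-m/100)b\le\Phi\le b$ satisfies*
$$E\Phi'-\Phi\ge\frac\theta rD-\mathrm{negl},\qquad\text{where }D=\Big(\frac m\mu+\frac1n\Big)S+p\Phi.\tag{10}$$
*Then, except with negligible probability, the following holds for all $t\le e^r$. If $P_0,\dots,P_{t-1}$ are regular and $\Phi_j\ge b$ for some $j\le t$, then $\Phi_t\ge(1-m/100)b$. If in addition (II) holds, $z_i=1-q_i$ and $b\ge1.1n$, then $1^n\notin P_t$.*

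*Proof.* We stop the run at the first irregular population or bad step. A good step has
$$\Phi'/\Phi=1+O(\eta m).\tag{11}$$
In case (II) this holds for each $a_i$ separately. In case (I) it follows from $\Phi=n+\theta\sum_iz_i+O(\theta^2n)$ and $\sum_i\Delta_i=O(\beta n)$.

In case (II), apply Lemma 3 to $c_t=r^7a(t)/\max\{\Phi_t,b\}$, where $c_{-1}$ is obtained by setting all $z_i=1/2$. Here $\|c_t\|_1\le r^7$ and $\|c_t\|_\infty\le r^{-13}$, so $\|c_t\|_2=o(1)$. Also $\|c_t-c_{t-1}\|_1=O(\eta r^7)=o(1)$. Taking $k=r^2$, we find that except with negligible probability
$$\mathrm{bw}_t(a)\le r^{-5}\max\{\Phi_t,b\}\tag{12}$$
throughout. We also stop if (12) fails.

Consider a regular population with $\Phi$ in the stated interval. We claim that an offspring $X$ satisfies
$$\mathrm{Var}(a\cdot X)=O(mr^{-5})\,\Phi\,(S+p\Phi)+\mathrm{negl}.\tag{13}$$
Let $X^*$ be an independent offspring and let $c$ be a nonnegative, polynomially bounded vector. Then $E|c\cdot(X-X^*)|=O(\sum_ic_i(v_i+p))$. By Hoeffding's inequality, $|c\cdot(X-X^*)|\le\mathrm{bw}(c)+2r\|c\|_2$ except with negligible probability. Thus
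$$\mathrm{Var}(c\cdot X)=O\big(\mathrm{bw}(c)+r\|c\|_2\big)\sum_ic_i(v_i+p)+\mathrm{negl}.$$
In case (II), take $c=a$ and use (12) and $\|a\|_2\le\sqrt{e^\theta\Phi}=O(r^{-10}\Phi)$. In case (I), the all-ones vector gives $\mathrm{Var}|X|=O(\beta n)\sum_i(v_i+p)+\mathrm{negl}$. The remaining coefficients $a_i-1$ are $O(\theta)$, so by Cauchy–Schwarz they contribute $O(\theta^2n)\sum_i(v_i+p)$. Both $\beta$ and $\theta^2$ are at most $mr^{-5}$. This proves (13).

In a good step, $\Phi'-\Phi=\pm\theta\sum_ia_i\Delta_i+O(\eta\theta)\sum_ia_i|\Delta_i|$. By (2) and Cauchy–Schwarz,
$$E(\Phi'-\Phi)^2=O(\theta^2)\Big[\frac{\mathrm{Var}(a\cdot X)}\mu+\Phi\Big(\frac{\eta^2(S+p\Phi)}\mu+\frac S{n^2}+p^2\Phi\Big)\Big]+\mathrm{negl}.$$
By (13), $\eta^2\le mr^{-5}$ and $\theta\le mr$, this is $O(\theta mr^{-4}\Phi D)+\mathrm{negl}$.

Let $\alpha=r^2/m$. Since $\alpha\eta m=o(1)$, Taylor's formula with (10) and (11) gives
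$$E\big[(\Phi'/\Phi)^{-\alpha};\text{good step}\big]\le1-\frac{\alpha\theta D}{r\Phi}+O\Big(\frac{\alpha\theta D}{r^2\Phi}\Big)+\mathrm{negl}\le1+\mathrm{negl}.$$
By (11), the potential enters the interval from above at a value $b(1-O(\eta m))$. By optional stopping, the probability that this visit ends below the interval within $e^r$ steps is at most $2(1-m/200)^\alpha\le2e^{-r^2/200}$. A union bound over the entry times proves the first statement.

For the second, $\sum_ia_iz_i$ is a weighted population average of $\sum_ia_i(1-x_i)$. If $1^n\in P_t$, this average is at most $\mathrm{bw}_t(a)\le2r^{-5}\Phi_t$. But $\Phi_t\ge1.08n$, so by (9) it is $\Omega(\Phi_t/\ln n)$, a contradiction. □

**Lemma 5.** *Except with negligible probability, $P_t$ is regular for all $t\le e^r$.*

*Proof.* Apply Lemma 3 with all coefficients equal to $1/(2\sqrt n)$. Except with negligible probability, a first irregular population up to time $e^r$ still has $h-\ell\le\beta n$. It remains to bound its value of $F$.

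Take $z_i=q_i$, $\theta=\theta_0$ and $b=(1+0.4\theta)n$. Then $\Phi=n+\theta(\sum_iz_i+o(n))$, so $\Phi_0\ge b$. In the interval of Lemma 4 we have $\sum_iz_i\le0.41n$, and hence $\sum_ia_i(1-2z_i)\ge\Phi/6$. So (8) implies (10). Lemma 4 yields $\sum_iz_i\ge0.38n$, and thus $F>n/4$. □

### 3.2 The threshold

**Theorem 1.** *Let $2\le\mu\le\frac12n\ln n-500n\ln\ln n$ and $r=(ne^{-2\mu/n})^{1/500}$. For every $p\in[0,1/2]$, with probability $1-e^{-\Omega(r^2)}$ the SGA does not create the optimum of OneMax within $e^r$ generations. Here $r\ge\ln^2n$, and $r\ge n^{\varepsilon/250}$ if $\mu\le(1/2-\varepsilon)n\ln n$.*

*Proof.* If $p>\beta^2$, each new individual is optimal with probability at most $(1-p)^n\le e^{-n^{1/5}}$, and a union bound suffices. So let $p\le\beta^2$. By Lemma 5 we may restrict attention to regular populations. Put $z_i=1-q_i$.

If $\mu<\sqrt n$, take $\theta=\theta_0$ and $b=(1+0.4\theta)n$. Since $1/F=o(\theta/\mu)$, the minus sign in (8) is harmless, and the argument of Lemma 5 applies. It gives $\sum_iz_i\ge0.38n$ throughout, so $h\le0.63n$.

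If $\mu\ge\sqrt n$, take $\theta=2\mu/n+1$ and $b=1.1n$. Then $e^\theta=en/r^{500}$, so (II) holds, and $\Phi_0\ge b$ by (9). Suppose that $\Phi\le b$. By (9), $n-F\le(1+o(1))n/(10\theta)$, so $n/F\le1+1/(8\theta)$. Consequently,
$$\frac\theta{2\mu}-\frac1F=\frac{\theta-(\theta-1)n/F}{2\mu}\ge\frac7{16\mu}.$$
Moreover $ze^{\theta z}\le2(e^{\theta z}-1)$ for $z\in[0,1]$ and $\theta\ge1$. This gives
$$\sum_ia_i(1-2z_i)\ge\Phi-4(\Phi-n)\ge0.6\,\Phi .$$
As $1/n+\theta/\mu=O((\ln n)/\mu)$, equation (8) implies (10). The last statement of Lemma 4 completes the proof. □

The same potential shows that the leading constant cannot be increased.

**Theorem 2.** *Let $3/\ln n\le\varepsilon\le1/2$, let $(1/2+\varepsilon)n\ln n\le\mu\le n^{O(1)}$, and let $p=\varepsilon/(100n^2)$. With probability $1-O(1/n)$, the SGA finds the optimum of OneMax within $\lceil2000n^2/\varepsilon\rceil$ generations.*

*Proof.* Take $r=\ln^2n$, $z_i=1-q_i$ and $\theta=(1+\varepsilon)\ln n$. Then $\theta/(2\mu)-1/F\le-\varepsilon/(2n)$. Since $\varepsilon/(3n)\ge33np$, equation (8) gives
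$$E\Phi'-\Phi\le\theta p\sum_ie^{\theta z_i}\big(1.1-2z_i-33n\,v(z_i)\big)+\mathrm{negl}.$$
We claim that for all $z\in[0,1]$,
$$e^{\theta z}\big(1.2-2z-33n\,v(z)\big)\le1.2-2nz.\tag{14}$$

For $z\le0.9$, the bracket is at most $1.2-3.3nz$. If this bound is nonpositive, (14) is immediate. Otherwise $z<1/n$, and (14) follows from $1.2(e^{\theta z}-1)\le nz$.

For $z>0.9$, the left side is at most $-e^{\theta z}(0.6+29n(1-z))$. If $1-z\le1/\theta$, this is at most $-0.6e^{\theta-1}\le-2n$, because $e^\theta\ge e^3n$. Otherwise it is at most $-29ne^{0.9\theta}/\theta\le-2n$. This proves (14).

While the optimum is absent, every individual has a zero-bit, so $\sum_iz_i\ge1$. Summing (14) then gives $E\Phi'\le(1-\theta p/10)\Phi$. Regular populations have $n\le\Phi\le ne^\theta$. So the probability that $P_0,\dots,P_t$ are all regular and miss the optimum is at most $e^{\theta-\theta pt/10}$. For $t\ge20/p$ this is at most $1/n$. Lemma 5 finishes the proof. □

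## 4. ANALYSIS OF THE PR-SGA

Without mutation, a lost one-bit cannot be recovered. The outcome is decided in the first $O(n)$ generations, during which selection is still weakening. In this section $p=0$ and $r=\ln^2n$.

### 4.1 The cost of losing a bit

Time is measured as $\tau=t/n$. Lemma 8 will show that $n/F$ follows
$$s(\tau)=\frac1{1-e^{-\tau}/2}.$$
Define
$$\Lambda(\tau,x,y)=\frac{(y-s(\tau)v(x))^2}{2v(x)},\qquad H(\tau,x,w)=v(x)\Big(\frac{w^2}2-s(\tau)w\Big).$$
For $0<x<1$, completing the square gives
$$H(\tau,x,w)=\max_y\big(-wy-\Lambda(\tau,x,y)\big).\tag{15}$$
Let $V(\tau,x)$ be the infimum of the *cost* $\int_\tau^\infty\Lambda(\sigma,\gamma(\sigma),\dot\gamma(\sigma))\,d\sigma$ over piecewise smooth paths $\gamma$ in $(0,1)$ with $\gamma(\tau)=x$ and $\gamma(\sigma)\to0$. Put
$$I=V(0,1/2),\qquad\kappa=1/I .$$

**Lemma 6.** *We have $2x\le V(\tau,x)\le2s(\tau)x$ and $1.2\le I<1.312$. Thus $0.76<\kappa\le5/6$.*

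*Proof.* If $U$ is smooth and $U_\tau\ge H(\tau,x,U_x)$, then (15) gives $\Lambda\ge-\frac d{d\tau}U(\tau,\gamma(\tau))$ along every path. The choice $U=2x$ yields $V\ge2x$. The path with $\dot\gamma=-sv(\gamma)$ has $\Lambda=-2s\dot\gamma$. As $s$ decreases, this yields $V\le2s(\tau)x$.

Next let $g=s-1\in(0,1]$, so that $\dot g=-g(1+g)$, and take $U=2x+0.8\,g\,v(x)$. With $k=1-2x$, the condition on $U$ reads
$$(2+0.8gk)(1-0.4k)\ge0.8(1+g).$$
The left side is concave in $k$, and the inequality holds at $k=\pm1$. Hence $I\ge U(0,1/2)=1.2$.

Finally, the path from $(0,1/2)$ with $\dot\gamma=(s-2)v(\gamma)$ has $\Lambda=2v(\gamma)$. It satisfies $\gamma/(1-\gamma)=1-w^2$, where $w=1-e^{-\tau}$. Its cost is
$$2\int_0^1\frac{1+w}{(2-w^2)^2}\,dw=1+\frac{\ln(1+\sqrt2)}{2\sqrt2}<1.312.\qquad\square$$

A smoothing argument that is standard in optimal control turns $V$ into a usable potential.

**Lemma 7.** *For all $T>0$ and $0<\delta<1$, there is a smooth function $U$ on $[0,T]\times[\delta,1]$ with*
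$$|U-\min\{V,I\}|\le\delta\quad\text{and}\quad H(\tau,x,U_x)-U_\tau\le\delta/T .$$

*Proof.* The square root of twice the cost is the $L^2$-norm of $\dot\gamma/\sqrt{v(\gamma)}-s\sqrt{v(\gamma)}$. As $\dot s$ is square-integrable, shifting a path in time by $k$ changes this norm by $O(|k|)$. Since $V\le4$, it follows that $V$ is Lipschitz in $\tau$, uniformly in $x$.

Let $W=\min\{V,I\}$. Prepending a straight segment to a path, and using $\Lambda\ge0$, gives
$$W(\tau,x)\le W(\tau+k,x+ky)+\int_0^k\Lambda(\tau+\sigma,x+\sigma y,y)\,d\sigma .$$
With $y=\pm1$, this shows that $W$ is locally Lipschitz for $0<x<1$. By Lemma 6, $W=I$ for $x\ge2/3$, and we extend it by $I$ to $x\ge1$. Letting $k\to0$ and using (15) shows that $W_\tau\ge H(\tau,x,W_x)$ wherever $W$ is differentiable, hence almost everywhere.

Let $U(\tau,x)$ be the average of $W$ over $[\tau,\tau+k]\times[x,x+k]$ against a smooth bump density. The function $H$ is convex in $w$ and uniformly continuous on bounded sets. So Jensen's inequality gives the claim for small $k$. □

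### 4.2 The threshold

Let $C_{ij}=\langle x_ix_j\rangle-\pi_i\pi_j$. Call generation $t$ *typical* if $P_t$ is regular, $|n/F-s(t/n)|\le(\ln n)^{-1/4}$, and $|C_{ij}|\le n^{-1/4}$ for all $i\ne j$.

**Lemma 8.** *If $\mu\ge\frac13n\ln n$ and $T$ is constant, then with probability $1-o(1)$ all generations $t\le Tn$ are typical.*

*Proof.* By Lemma 5 we may stop at the first irregular population. The law of the parents is within total variation distance $O(\beta)$ of independent uniform choices. So an offspring has
$$\mathrm{Cov}(X_i,X_j)=C_{ij}/2+O(\beta)\qquad(i\ne j).\tag{16}$$
Sampling adds $O(r/\sqrt\mu)$, except with negligible probability. By induction, $C_{ij}=O(\beta)$ throughout.

By Lemma 1, $\Delta_i$ equals $v(q_i)/F+O(n^{-6/5})$ plus a martingale difference of variance $O(1/(n\ln n))$. Let $M_i^*$ be the largest absolute value of this martingale up to time $Tn$. Doob's inequality gives $EM_i^*=O((\ln n)^{-1/2})$.

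The function $f=1/s$ solves $\dot f=v(f)/f$ with $f(0)=1/2$. Also $F/n=\frac1n\sum_iq_i+O(\beta)$ and $F/n\ge1/4$. Hence $e_t=\frac1n\sum_i|q_i(t)-f(t/n)|$ satisfies
$$e_t\le O(n^{-1/5})+\frac1n\sum_iM_i^*+O(1/n)\sum_{j<t}e_j .$$
The inequalities of Gronwall and Markov finish the proof. □

Let $U$ be a fixed smooth function, and let $\lambda=\Theta(\ln n)$ with $\lambda\le\mu/n$. Put $\varphi_i=\exp(-\lambda U(t/n,q_i))$. In a good step the exponent changes by
$$-\lambda U_\tau/n-\lambda U_x\Delta_i+O(\lambda\Delta_i^2+\lambda/n^2).$$
The remainder has expectation $o(\lambda/n)$. So in a typical generation, Lemma 2 with $\theta=-\lambda U_x$ gives
$$E[\varphi_i'/\varphi_i;\text{good step}]\le1+\frac\lambda n\big(H(t/n,q_i,U_x)-U_\tau+o(1)\big),\tag{17}$$
with equality if $\lambda=\mu/n$.

**Theorem 3.** *Let $\varepsilon>0$ be constant. With probability $1-o(1)$, the PR-SGA on OneMax*

- *(a) never finds the optimum, if $2\le\mu\le(\kappa-\varepsilon)n\ln n$;*
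- *(b) finds it within $O(n\log n)$ generations, if $(\kappa+\varepsilon)n\ln n\le\mu\le n^{O(1)}$.*

*Proof.* In both parts we stop the run at an irregular population or a bad step. Where Lemma 8 is used, we also stop at an atypical generation $t\le Tn$. The probability of stopping by time $e^r$ is $o(1)$.

*(a) Reduction.* Use (8) with $z_i=q_i$ and $\theta=\theta_0$. Then $\Phi=O(n)$. While some position takes both values, $S\ge1/(3\mu)$ and the drift is $\Omega(\theta_0/(n\mu))$. By additive drift and Markov's inequality, with probability $1-o(1)$ all individuals are identical by time $e^r$. They then stay so forever. It therefore suffices to exclude the optimum up to time $e^r$. By Theorem 1, we may assume that $\lambda=\mu/n\ge\frac13\ln n$.

*Many positions follow a cheap path.* There are a constant $\zeta>0$ and a path $\gamma$ from $(0,1/2)$ whose cost $J$ satisfies $(\kappa-\varepsilon)J<1-4\zeta$. Choose an integer $T$ with $\gamma(T)<\zeta/20$. By approximation, we may take $\gamma$ smooth on $[0,T]$. For a large constant $K$, let
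$$U(\tau,x)=\frac K2(x-\gamma(\tau))^2,\qquad Z=\sum_i\varphi_i .$$
Then $\varphi_i\le1$ and $Z_0=(1-o(1))n$. We analyse $Z$ as long as $Z\ge n^\zeta$.

Positions with $|q_i-\gamma|>3/\sqrt K$ have $\varphi_i\le n^{-3/2}$, so together they contribute $o(1)$ to $Z$. For the other positions, $-U_\tau=\dot\gamma U_x$ and (15) give
$$H-U_\tau\ge-\Lambda(\tau,q_i,\dot\gamma)\ge-\Lambda(\tau,\gamma,\dot\gamma)-\frac\zeta{2T},$$
provided $K$ is large enough. By the equality case of (17),
$$E[Z'/Z]-1\ge-\frac\lambda n\Big(\Lambda(\tau,\gamma,\dot\gamma)+\frac\zeta{2T}+o(1)\Big).\tag{18}$$

By (2) and (16), $E[\Delta_i\Delta_j]=o(1/\mu)$ for $i\ne j$, and $E\Delta_i^2=O(1/\mu)$. In a good step,
$$\varphi_i'/\varphi_i-1=-\lambda U_x\Delta_i+o(\lambda|\Delta_i|)+O(\lambda/n)=o(1).$$
Since $\max_i\varphi_i/Z\le n^{-\zeta}$, we get $E(Z'/Z-1)^2=o(\lambda^2/\mu)=o(\lambda/n)$.

So the drift of $\ln Z$ also obeys the lower bound in (18), and its total variance over $Tn$ steps is $o(\lambda)$. By Doob's inequality, with probability $1-o(1)$,
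$$\ln Z_t\ge\ln n-\lambda(J+\zeta/2)-o(\lambda)\ge3\zeta\ln n$$
up to and including time $Tn$ or the first time that $Z<n^\zeta$, whichever is earlier. The latter therefore does not occur, and $Z_{Tn}\ge n^{3\zeta}$. If $K$ is large enough, at least $n^{3\zeta}-1$ positions then have $q_i\le\zeta/10$. Up to this time the optimum is absent, because $h\le n/s(T)+o(n)$.

*They do not all recover.* Now take $z_i=1-q_i$, $\theta=8\lambda+1\le10\ln n$ and $b=n^\zeta e^\theta$. Then $\Phi_{Tn}\ge(n^{3\zeta}-1)n^{-\zeta}e^\theta\ge b\ge1.1n$, and (II) holds. Every regular population has $\theta/(2\mu)-1/F\ge1/(2\mu)$, so (8) implies (10). Lemma 4 excludes the optimum from time $Tn$ to time $e^r$.

*(b) No position is lost early.* Let $\lambda=(\kappa+\varepsilon)\ln n$, so that $\lambda I\ge(1+\varepsilon)\ln n$. Choose a constant $0<\delta<1/5$ with $\delta\lambda\le(\varepsilon/40)\ln n$, and an integer $T$ with $s(T)\le1+\delta$. Take $U$ from Lemma 7.

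Freeze $\varphi_i$ when $q_i\le2\delta$ for the first time, or otherwise at time $Tn$. Count it as 0 if the run was stopped earlier. By (17), the frozen value has expectation at most $e^{-\lambda(I-3\delta)}$. By Markov's inequality, with probability $1-o(1)$ the frozen values sum to at most
$$ne^{-\lambda(I-4\delta)}\le n^{-0.9\varepsilon}.$$
A position frozen at $q_i\le2\delta$ has $U\le9\delta$ by Lemma 6, and would alone exceed this sum. So all positions reach time $Tn$ unfrozen. At that time $U\le2(1+\delta)q_i+\delta$. With $\theta=2(1-\delta)\lambda$ and $z_i=1-q_i$, we conclude that
$$e^{-\theta}\Phi_{Tn}=\sum_ie^{-\theta q_i}\le e^{5\delta\lambda}n^{-0.9\varepsilon}\le n^{-3\varepsilon/4}.$$

*The optimum is reached.* From then on, (8) gives
$$E\Phi'-\Phi\le-\frac{\theta\delta}{2n}S+\mathrm{negl}.$$
By the maximal inequality for supermartingales, with probability $1-o(1)$ we have $\sum_ie^{-\theta q_i}\le n^{-\varepsilon/2}$ up to time $e^r$. While this holds, every $q_i$ is at least $\varepsilon\ln n/(2\theta)=\Omega(1)$. By (9), $\theta S=\Omega(\Phi-n)$, so $\Phi-n$ has multiplicative drift $\Omega(1/n)$ towards zero, up to a negligible term. It starts at $n^{O(1)}$, and by (9) it is at least 1 while the optimum is absent. Markov's inequality after $O(n\log n)$ further generations completes the proof. □

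## 5. CONCLUSIONS

On OneMax, the smallest population for which some mutation rate makes the SGA efficient is $\frac12n\ln n\pm O(n\log\log n)$. Without mutation it is $(\kappa+o(1))n\ln n$, with $0.76<\kappa\le5/6$. For $\mu=cn\ln n$ with $1/2<c<\kappa$, flipping one bit in every $\Theta(n)$ offspring thus makes the difference between never finding the optimum and finding it in $O(n^3\log n)$ evaluations. For constant $c>\kappa$, crossover and unscaled proportional selection alone need only $O(n^2\log^2n)$ evaluations. These bounds hold with probability $1-o(1)$.

We have not optimized the exponent $1/500$ in Theorem 1, and we know no closed form for $\kappa$. It also remains open whether the threshold $\frac12n\ln n$ persists for one-point crossover, which separates neighbouring positions much more slowly.

## 6. REFERENCES

[1] N. H. Barton and A. M. Etheridge. The relation between reproductive value and genetic contribution. *Genetics*, 188:953–973, 2011.

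[2] M. Bulmer. The selection-mutation-drift theory of synonymous codon usage. *Genetics*, 129:897–907, 1991.

[3] P. Courau, A. Lambert, and E. Schertzer. The gene's-eye view of quantitative genetics. arXiv:2502.12831, 2025.

[4] D.-C. Dang, A. Eremeev, and P. K. Lehre. Runtime analysis of fitness-proportionate selection on linear functions. arXiv:1908.08686, 2019.

[5] D.-C. Dang and P. K. Lehre. Runtime analysis of non-elitist populations: From classical optimisation to partial information. *Algorithmica*, 75:428–461, 2016.

[6] B. Doerr. Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift. *Evolutionary Computation*, 29, 2021. arXiv:2005.00853.

[7] B. Doerr and T. Kötzing. Multiplicative up-drift. *Algorithmica*, 83, 2021. arXiv:1904.05682.

[8] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

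[9] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[10] G. Harik, E. Cantú-Paz, D. E. Goldberg, and B. L. Miller. The gambler's ruin problem, genetic algorithms, and the sizing of populations. *Evolutionary Computation*, 7:231–253, 1999.

[11] M. Kimura. On the probability of fixation of mutant genes in a population. *Genetics*, 47:713–719, 1962.

[12] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[13] H. Mühlenbein and D. Schlierkamp-Voosen. Predictive models for the breeder genetic algorithm I. *Evolutionary Computation*, 1:25–49, 1993.

[14] F. Neumann, P. S. Oliveto, and C. Witt. Theoretical analysis of fitness-proportional selection: Landscapes and efficiency. In *Proc. of GECCO '09*, pages 835–842, 2009.

[15] P. S. Oliveto and C. Witt. On the analysis of the simple genetic algorithm. In *Proc. of GECCO '12*, 2012. Journal version in *Theoretical Computer Science*, 545:2–19, 2014.

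[16] P. S. Oliveto and C. Witt. Improved time complexity analysis of the simple genetic algorithm. *Theoretical Computer Science*, 605:21–41, 2015.

[17] A. Robertson. Inbreeding in artificial selection programmes. *Genetical Research*, 2:189–194, 1961.
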